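\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\AEXP}{\mathsf{AEXP}_{\mathrm{pol}}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}

\title{Robust precursor sets of planar hybrid systems:\\ a commutativity dichotomy for hybrid zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward reachable sets of mixed logical dynamical systems are hybrid zonotopes whose size is linear in the horizon. This article studies the corresponding cost for robust precursor sets, in which a controller acts against a disturbance. The systems considered are planar and piecewise affine, with rational data, modes selected by the state, and bounded continuous and binary inputs and disturbances. The worst case is shown to depend on whether the group generated by the nonsingular mode matrices has a commutative subgroup of finite index. If it does, the $k$-step set can be represented with polynomially many binary factors, and membership is decidable in polynomial space. If it does not, then one fixed system, built from these matrices, their inverses and the identity, requires $2^{\Theta(k)}$ binary factors. With the horizon written in unary, its membership problem is complete for alternating exponential time with polynomially many alternations. This is also the exact complexity for mixed logical dynamical systems of arbitrary dimension. The proof stores exponentially many Boolean variables in the prime denominators of a single coordinate.
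\end{abstract}

\section{Introduction}

Set-based methods certify the behavior of a hybrid system by propagating sets of states through its dynamics. Switching makes these sets nonconvex, and the number of their convex pieces can grow exponentially with the horizon. Bird, Pangborn, Jain and Koeln \cite{bird} introduced the hybrid zonotope to absorb this growth. It describes up to $2^N$ polytopes with $N$ binary factors. For a Mixed Logical Dynamical (MLD) system \cite{bemporad}, it gives the exact $k$-step forward reachable set with $O(k)$ factors and constraints.

Control design calls for a second kind of set. The \emph{robust precursor set} consists of the states from which feedback can reach a target whatever the disturbance does. Its recursion goes back to Bertsekas and Rhodes \cite{bertsekas}, and was developed for Piecewise Affine (PWA) systems in \cite{rakovic}. Complements and robust precursor sets of hybrid zonotopes are treated in \cite{birdjain,siefert}. It is natural to ask when the economy of the forward representation carries over.

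Several hardness results are known. Exact Minkowski differences of constrained zonotopes cannot be computed in polynomial time unless $\mathsf{P}=\mathsf{NP}$ \cite{yang}, and approximations are used in their place \cite{yang,vinod}. Verifying control invariance of a polytope is $\mathsf{coNP}$-complete \cite{villanueva}. Elementary questions about hybrid systems are $\mathsf{NP}$-hard or undecidable \cite{blondel}. Planar PWA maps simulate Turing machines \cite{koiran}, while their bounded-time reachability problems are complete for $\mathsf{NP}$ or $\mathsf{coNP}$ \cite{bazille}. These results do not determine the cost of alternating between controller and disturbance over a finite horizon.

This paper determines that cost. It considers rational PWA systems with two continuous states, in which the state selects the mode and the input and disturbance enter through mode-dependent gains. The main contribution is a dichotomy in terms of the group $\Gamma$ generated by the nonsingular mode matrices. Recall that $\Gamma$ is \emph{virtually abelian} if it has a commutative subgroup of finite index.
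\begin{itemize}
\item If $\Gamma$ is virtually abelian, the $k$-step robust precursor set needs only polynomially many binary factors, and membership is in $\PSPACE$ (Theorem~\ref{thm-upper}). No polynomial bound is claimed for the continuous factors.
\item Otherwise, some fixed system that uses only these matrices, their inverses and the identity has precursor sets with $2^{2^{\Omega(k)}}$ connected components. It needs $2^{\Theta(k)}$ binary factors, and its membership problem is complete for $\AEXP$, the class of the full first-order theory of real addition (Theorem~\ref{thm-lower}).
\end{itemize}
Membership lies in $\AEXP$ for every MLD system, so two continuous states are already as hard as any number. The construction also shows, without any complexity assumption, that no polynomial-time algorithm can approximate these sets by hybrid zonotopes within a fixed Hausdorff distance when the target is part of the input.

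Doubly exponential growth is familiar from quantifier elimination \cite{weispfenning,brown}. There it comes from composing a relation with itself, which requires three real numbers to be held at once. The planar systems studied here hold two, and the slopes of all edges of their precursor sets have only $O(k)$ bits. The mechanism used below is arithmetic. Noncommuting modes produce exponentially many slopes, and every large enough prime $p$ divides the denominator of a slope reached in $O(\log p)$ steps. Repeated Minkowski sums then form numbers $\sum_p a_p/p$ with exponentially many independent residues. Computing with sums, unions and intersections of sets of integers, and encoding truth values by residues modulo primes, are ideas from \cite{stockmeyer,mckenzie}. The new steps are to obtain the denominators from an arbitrary group that is not virtually abelian, and to form and quantify over exponentially long sums within a polynomial horizon.

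Section~\ref{sec-prelim} fixes notation and the system class. The upper bounds are proven in Section~\ref{sec-upper}. Section~\ref{sec-programs} shows that the precursor recursion can execute programs on sets, and Section~\ref{sec-arith} develops the arithmetic that these programs use. The lower bounds follow in Section~\ref{sec-lower}. Examples and conclusions are given in Sections~\ref{sec-examples} and~\ref{sec-conclusions}.

\section{Notation and preliminaries}\label{sec-prelim}

A polytope is bounded and convex, and may have empty interior. Distances are measured in the maximum norm. The Minkowski sum is written $\mc S+\mc P$, and the Minkowski difference is $\mc S\ominus\mc P=\{x\mid x+\mc P\subseteq\mc S\}$. The identity matrix is $\mathbf I$, the coordinate vectors are $e_i$, and $[-v,v]$ is the segment from $-v$ to $v$. Let $\mc I=[-1,1]$, $\mc K=\mc I^2$ and $\T=\R/\Z$. Denominators refer to fractions in lowest terms. Constants in asymptotic notation may depend on the fixed system or program under discussion.

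\subsection{Hybrid zonotopes}

\begin{defn}[\cite{bird}]
A hybrid zonotope with $n_g$ continuous and $n_b$ binary factors is a set
\[
\left\{G^c\xi^c+G^b\xi^b+c \;\middle|\; \xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\ A^c\xi^c+A^b\xi^b=b\right\}.
\]
\end{defn}

Let $n_b^*(\mc S)$ be the least $n_b$ over all such representations of $\mc S$. Real coefficients and any number of continuous factors and constraints are allowed.

\begin{lem}\label{lem-count}
If a nonempty set $\mc S$ is a union of $N$ polytopes and has $N'$ connected components, then $\log_2N'\le n_b^*(\mc S)\le\lceil\log_2N\rceil$.
\end{lem}
\begin{proof}
Fixing $\xi^b$ leaves a convex set, which gives the first inequality. The second is the usual logarithmic encoding of a disjunction; see \cite{vielma}. Give the polytopes distinct codes in $\{-1,1\}^{\lceil\log_2N\rceil}$. Require $(x,\xi^b)$ to be a convex combination of the pairs formed by a vertex and the code of its polytope. Since $\xi^b$ is an extreme point of the cube, only vertices with code $\xi^b$ can have positive weight.
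\end{proof}

\subsection{Piecewise affine systems with disturbances}

The systems considered are
\begin{equation}\label{eq-system}
x_+=A_ix+B_iu+E_id+c_i\quad\text{if }x\in\mc X_i,\qquad u\in\mc U,\quad d\in\mc D,
\end{equation}
with finitely many modes $i$. The regions $\mc X_i$ are polytopes. The input set $\mc U$, the disturbance set $\mc D$ and the target $\mc C_0$ are nonempty finite unions of polytopes. All data are rational, and the target is regarded as part of the system. The $A_i$ are the \emph{mode matrices}, and the system is \emph{planar} if $x\in\R^2$.

\begin{defn}
The robust precursor sets of \eqref{eq-system} are given by
\begin{equation}\label{eq-recursion}
\begin{aligned}
\mc C_{k+1}&=\bigcup_i\{x\in\mc X_i\mid \exists u\in\mc U\ \forall d\in\mc D:\ A_ix+B_iu+E_id+c_i\in\mc C_k\}\\
&=\bigcup_i\{x\in\mc X_i\mid A_ix+c_i\in(\mc C_k\ominus E_i\mc D)+(-B_i\mc U)\}.
\end{aligned}
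\end{equation}
The \emph{membership problem} is to decide whether $x\in\mc C_k$, given a rational point $x$ in binary and $k$ in unary.
\end{defn}

The sets $\mc C_k$ are compact. Where regions overlap, \eqref{eq-recursion} lets the controller choose the mode. The systems constructed for the lower bounds have disjoint regions, so no such choice arises, and they are MLD systems by the usual big-$M$ translation \cite{bemporad}. For a general MLD system with disturbances, $x\in\mc C_{k+1}$ means that there is an input for which every disturbance admits a successor and all successors lie in $\mc C_k$.

\subsection{Complexity classes}

The class $\AEXP$ consists of the languages decided by alternating Turing machines in time $2^{\poly(m)}$ with $\poly(m)$ alternations, where $m$ is the input length. It contains $\NEXP$ and $\mathsf{coNEXP}$. Completeness refers to polynomial-time many-one reductions. The first-order theory of $(\R,+,<,0,1)$ is $\AEXP$-complete by Berman's theorem \cite{berman} and padding. Alternating polynomial time equals $\PSPACE$ \cite{chandra}. The following standard normal form will be used for both classes.

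\begin{lem}\label{lem-tableau}
For each alternating machine there is a constant $\omega\ge2$ with the following property. Suppose that on inputs of length $m$ the machine runs in time $T\ge m$ with at most $a\le T$ alternations. Then it accepts $Y_0\in\{0,1\}^m$ if and only if a formula
\begin{equation}\label{eq-qbf}
\mathsf Q_1Y_1\cdots\mathsf Q_rY_r\ \psi(Y_0,Y_1,\dots,Y_r),\qquad \mathsf Q_i\in\{\exists,\forall\},\quad r\le a+2,
\end{equation}
is true. The $Y_i$ are nonempty blocks of Boolean variables, and $\psi$ is a conjunction of $\poly(T)$ clauses in $\poly(T)$ variables. Each clause has at most $\omega$ variables, and each variable occurs in at most $\omega$ clauses. The formula can be generated from $m,T,a$ in space $O(\log T)$.
\end{lem}
\begin{proof}
One block records the choices of the machine in each phase between alternations. A deterministic one-tape machine replays these choices in time $\poly(T)$. Its Cook--Levin tableau \cite{arora} forms a last, existential block. The tableau clauses relate only neighboring cells, or a cell of the first row and the corresponding input variable.
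\end{proof}

\subsection{Groups of mode matrices}

A finite set $\mc A\subset\mathrm{GL}_2(\Q)$ is \emph{symmetric} if it contains $\mathbf I$ and is closed under inversion. The set of products of $n$ of its elements is $\mc A^n$. In a finitely generated virtually abelian group, the number of distinct products of at most $n$ generators is polynomial in $n$. By the theorems of Tits, Milnor and Wolf \cite{tits,milnor,wolf}, a finitely generated group of rational matrices either has a nilpotent subgroup of finite index or has exponential growth.

\begin{lem}\label{lem-growth}
Suppose that a symmetric set $\mc A$ generates a group $\Gamma$ that is not virtually abelian. Then there is $\kappa>0$ such that, for every $n$, the set $\mc A^n$ contains at least $2^{\kappa n}$ pairwise nonproportional matrices. Moreover, some rational line through the origin has an infinite orbit under $\Gamma$.
\end{lem}
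\begin{proof}
The quotient of $\Gamma$ by its scalar matrices acts faithfully by conjugation on the $2\times2$ matrices, so it is a group of rational matrices. If its growth is not exponential, it has a nilpotent subgroup of finite index. So does $\Gamma$, since scalars are central. The identity component of the Zariski closure of that subgroup is connected and nilpotent. It is therefore the direct product of a torus and a unipotent group \cite[\S19.2]{humphreys}. Both factors are commutative in $\mathrm{GL}_2(\mathbb C)$. Thus $\Gamma$ is virtually abelian, a contradiction.

If the lines spanned by $e_1$, $e_2$ and $e_1+e_2$ all had finite orbits, a subgroup of finite index would fix all three. That subgroup would consist of scalars, which gives the same contradiction.
\end{proof}

\section{Upper bounds}\label{sec-upper}

This section bounds the denominators of the vertices of $\mc C_k$ in terms of the number of its edge directions. A complexity bound that holds in every dimension is then given.

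Let $\mc V$ be a finite set of primitive integer vectors in the plane that contains $e_1$ and $e_2$. Let $\nu(\mc V)$ be the product of the nonzero numbers $|\det(v,v')|$ with $v,v'\in\mc V$. For a positive integer $M$, let $\mathfrak B(\mc V,M)$ be the class of finite unions of relative interiors of polytopes whose vertices lie in $\Z^2/M$ and whose edges are parallel to vectors in $\mc V$.

\begin{lem}\label{lem-lattice}
Let $\mc S,\mc P\in\mathfrak B(\mc V,M)$ and $\nu=\nu(\mc V)$. Then $\mc S+\mc P\in\mathfrak B(\mc V,M)$, and $\mc S\cap\mc P$ and $\mc S\setminus\mc P$ belong to $\mathfrak B(\mc V,\nu M)$. If $\mc P$ is closed and nonempty, then $\mc S\ominus\mc P\in\mathfrak B(\mc V,\nu^2M)$.
\end{lem}
\begin{proof}
The sum of the relative interiors of two polytopes is the relative interior of their sum. Each vertex of that sum is a sum of vertices, and each edge is parallel to an edge of a summand. This proves the first claim.

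Through each vertex of each piece of $\mc S$ and $\mc P$, draw all lines with directions in $\mc V$. Both sets are unions of bounded, relatively open cells of this arrangement. A vertex of the arrangement solves $\det(v,x)=b$ and $\det(v',x)=b'$ with $b,b'\in\Z/M$. By Cramer's rule it lies in $\Z^2/(\nu M)$. This proves the second claim.

For the last claim, choose a vertex $p$ of a piece of $\mc P$ and use
\[
\mc S\ominus\mc P=(\mc S-p)\setminus\Big(\big((\mc S-p+\mc P)\setminus\mc S\big)+(-\mc P)\Big).\qedhere
\]
\end{proof}

\begin{thm}\label{thm-upper}
For every fixed planar system \eqref{eq-system}, $n_b^*(\mc C_k)\le2^{O(k)}$. If its nonsingular mode matrices generate a virtually abelian group, then $n_b^*(\mc C_k)\le\poly(k)$ and its membership problem is in $\PSPACE$.
\end{thm}
\begin{proof}
Let $\mc V_0$ contain the coordinate directions and the edge directions of the polytopes that make up $\mc C_0$, $\mc X_i$, $B_i\mc U$ and $E_i\mc D$. Include also the directions of the range, kernel and row space of each $A_i$ of rank one. Let $\mc V_k$ consist of the primitive vectors parallel to $\gamma v$, where $v\in\mc V_0$ and $\gamma$ is a product of at most $k$ inverses of nonsingular mode matrices. Put $g=|\mc V_k|$ and $\nu=\nu(\mc V_k)$. The entries of these vectors are at most $2^{O(k)}$ in magnitude, so $\log\nu=O(kg^2)$.

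One step of \eqref{eq-recursion} consists of a fixed number of unions, translations, preimages and operations from Lemma~\ref{lem-lattice}. A preimage under a nonsingular $A_i$ takes directions in $\mc V_j$ to directions in $\mc V_{j+1}$, and multiplies the common denominator by a fixed integer. If $A_i$ has rank one, then
\[
\{x\in\mc X_i\mid A_ix\in\mc S\}=\mc X_i\cap\big(A_i^\dagger(\mc S\cap A_i\mc X_i)+\mc N_i\big),
\]
where $A_i^\dagger$ is the pseudoinverse and $\mc N_i$ is a fixed, sufficiently long rational segment in $\ker A_i$. If $A_i=0$, the preimage is $\mc X_i$ or empty. Hence there is a fixed integer $\lambda\ge2$, clearing all denominators in the data, such that the sets $\mc C_j$ and $\mc C_j\ominus E_i\mc D$ with $j\le k$ belong to $\mathfrak B(\mc V_k,M_k)$ for some $M_k=(\lambda\nu)^{O(k)}$.

The set $\mc C_k$ is closed and lies in a fixed bounded region. It is therefore a union of $O(M_k^6)$ possibly degenerate triangles with vertices in $\Z^2/M_k$. Lemma~\ref{lem-count} gives
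\begin{equation}\label{eq-nb}
n_b^*(\mc C_k)=O\big(k\log(\lambda\nu)\big)=O(k^2g^2).
\end{equation}
Always $g\le2^{O(k)}$, and $g\le\poly(k)$ in the virtually abelian case.

To test $x\in\mc C_j$, an alternating machine chooses existentially a mode with $x\in\mc X_i$ and a point $z\in A_ix+c_i+B_i\mc U$. It then chooses universally a point $x'\in z+E_i\mc D$ and tests $x'\in\mc C_{j-1}$. The successful choices of $z$ and the refuting choices of $x'$ form the sets
\[
(A_ix+c_i+B_i\mc U)\cap(\mc C_{j-1}\ominus E_i\mc D)\qquad\text{and}\qquad(z+E_i\mc D)\setminus\mc C_{j-1}.
\]
If the current point lies in $\Z^2/M$ and $M_k$ divides $M$, the relevant set belongs to $\mathfrak B(\mc V_k,\lambda\nu M)$. If it is nonempty, it contains an average of at most three vertices, and thus a point of $\Z^2/(6\lambda\nu M)$. Each of the $2k$ choices may therefore be restricted to a grid that refines the previous one by the factor $6\lambda\nu$. In the virtually abelian case all points then have polynomially many bits, and the machine runs in polynomial time.
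\end{proof}

\begin{rem}
The polynomial bound uses the assumption that the state selects the mode. If a binary disturbance may choose between $x_+=(x_1,u)$ and $x_+=(u,x_2)$ after $u$ is applied, then $\mc C_{k+1}$ is the composition of the relation $\mc C_k$ with itself. The classical construction with the tent map \cite{brown} then applies.
\end{rem}

\begin{prop}\label{prop-class}
The membership problem is in $\AEXP$ for systems \eqref{eq-system} and for rational MLD systems of any dimension, even when the system is part of the input. For a fixed system \eqref{eq-system} with finite $\mc D$, it is in $\NEXP$.
\end{prop}
\begin{proof}
If the formula $\varphi_k$ defines $\mc C_k$, then $\mc C_{k+1}$ is defined by a formula
\[
\exists v\,\big[\alpha(x,v)\wedge\forall x'\,(\beta(x,v,x')\rightarrow\varphi_k(x'))\big].
\]
Here $v$ collects the controller's choices, $\alpha$ states that they are admissible, and $\beta$ states that $x'$ is a possible successor. Both are first-order formulas over $(\R,+,<,0,1)$ of polynomial length, with coefficients expressed by repeated doubling. Since $\varphi_k$ occurs once, membership is a sentence of polynomial length, and Berman's theorem applies.

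If $\mc D$ is finite, consider the tree of disturbance sequences of length $k$. Guess a mode and a convex piece of $\mc U$ at each internal node, and a convex piece of $\mc C_0$ at each leaf. What remains is a linear program of exponential size.
\end{proof}

\section{Set programs}\label{sec-programs}

This section introduces a small programming language whose variables are subsets of the square $\mc K$. It is then shown that the recursion \eqref{eq-recursion} of a fixed planar system can run any program in this language.

\begin{defn}
A \emph{set program} over a symmetric set $\mc A$ is a finite flowchart with finitely many counters and registers. A counter holds a nonnegative integer and may be incremented, tested for zero, or decremented when positive. A register holds a subset of $\mc K$, initially a finite union of rational polytopes. It may be assigned any of the values
\begin{equation}\label{eq-instructions}
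\mc R\cup\mc R',\qquad \mc R\cap\mc R',\qquad \mc K\cap(\mc R+[-v,v]),\qquad \mc R\ominus[-v,v],\qquad \mc K\cap\gamma\mc R.
\end{equation}
Here $\mc R,\mc R'$ are registers, and $v\in\Q^2$ and $\gamma\in\mc A$ are fixed in the instruction. The last three operations are called a \emph{dilation}, an \emph{erosion} and a \emph{matrix instruction}. Time is the number of instructions executed.
\end{defn}

Constants are registers that are never reassigned.

\subsection{Operations on sets of numbers}

A set $\mc S\subseteq\mc I$ is stored as $\mc S\times\mc I$. A subset of $\T$ is stored through the set of all its representatives in $\mc I$. For a register $\mc R$, write
\[
\mc R[\mc S]=\{x\mid(x,y)\in\mc R\text{ for some }y\in\mc S\}.
\]

\begin{lem}\label{lem-operations}
The following can be computed in constant time, without erosions or matrix instructions.
\begin{enumerate}
\item[(i)] For $\mc S,\mc S'\subseteq\mc I$ and fixed $a,b\in\Q$: the sets $\mc R[\mc S]$, $(a\mc S+b)\cap\mc I$ and $(\mc S+\mc S')\cap\mc I$, and the image of $\mc S$ in $\T$.
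\item[(ii)] For $\mc S,\mc S'\subseteq\T$: the sum $\mc S+\mc S'$, and the image of $\mc S$ under $z\mapsto2z$.
\end{enumerate}
With one erosion, the following set can also be computed in constant time from $\mc S,\mc S'\subseteq\T$:
\begin{equation}\label{eq-dual}
\{z\in\T\mid \text{for all }y\in\T,\ y\in\mc S'\text{ or }z+y\in\mc S\}.
\end{equation}
\end{lem}
\begin{proof}
A dilation with $v=2e_2$ stores the projection of a register on the first coordinate. Intersecting $\mc S\times\mc I$ with the diagonal and dilating with $v=2e_1$ gives $\mc I\times\mc S$. The projection of $\mc R\cap(\mc I\times\mc S)$ is $\mc R[\mc S]$. Taking for $\mc R$ the constant set $\{(x,y)\in\mc K\mid x=ay+b\}$ gives the affine image. For the sum, dilate $\mc S\times\mc S'$ with $v=(1,-1)$, intersect with $\mc I\times\{0\}$ and project. Adding $\{-1,0,1\}$ twice gives the image in $\T$.

For (ii), suppose that $z\in\mc I$ represents an element of $\mc S+\mc S'$. Then $z=s+s'$ for representatives $s,s'$ that are both within $1/2$ of $z/2$, and hence in $\mc I$. So the sum in (i) also computes sums in $\T$. For doubling, apply the affine map with $a=2$, $b=0$ and pass to $\T$.

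Finally, erode $(\mc S\times\mc I)\cup(\mc I\times\mc S')$ with $v=(1/2,1/2)$. A point $(z,0)$ with $|z|\le1/2$ survives exactly when, for all $|y|\le1/2$, either $z+y\in\mc S$ or $y\in\mc S'$. Intersecting with $[-1/2,1/2]\times\{0\}$, projecting and passing to $\T$ gives \eqref{eq-dual}.
\end{proof}

\subsection{Realization by a planar system}

\begin{prop}\label{prop-realize}
For every set program over $\mc A$ there are an integer $h$ and a planar system \eqref{eq-system} with the following properties. Its mode matrices lie in $\mc A$, its regions are disjoint translates of $\mc K$, and $\mc U=\mc D=[-1,1]\times\{0,1\}$. Each register has a region $\mc K+o$ such that $(\mc C_k-o)\cap\mc K$ is the content of that register at time $\lceil k/h\rceil$.

If the program has no erosion, $\mc D=\{0,1\}$ suffices. If it has no matrix instruction, all mode matrices equal $\mathbf I$.
\end{prop}
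\begin{proof}
First the control flow is replaced by set operations. A counter with value $c$ is stored as $\{2^{-c}\}$ and is updated by halving or doubling. Intersecting with $\{1\}$ and dilating horizontally gives $\mc K$ if $c=0$ and $\emptyset$ otherwise. Using $[0,1/2]$ in place of $\{1\}$ gives the opposite test.

Each line of the program receives a flag register, equal to $\mc K$ when the line is active and to $\emptyset$ otherwise. The next content of any register, counter or flag is a union over the lines. The term for a line is its flag intersected with the value that the line would produce. Thus one step of the program is a fixed circuit of operations \eqref{eq-instructions}.

By inserting copies $\mc R\cup\mc R$, arrange this circuit in layers $0,\dots,h$, each computed from the one before. Identify layer $h$ with layer $0$. Initialize layers $0,\dots,h-1$ with their values on the initial configuration, and update all gates simultaneously. After $k$ updates, layer $0$ holds the configuration at time $\lceil k/h\rceil$.

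Give gate $j$ the region $\mc K+o_j$, where the rational points $o_j$ are far apart. Let $a$ and $b$ be the gates that it reads, and write $u=(u^c,u^b)$, $d=(d^c,d^b)$ and $\bar x=x-o_j$. Define the dynamics on this region by
\[
x_+=o_a+\begin{cases}
\bar x+u^b(o_b-o_a)&\text{for a union},\\
\bar x+d^b(o_b-o_a)&\text{for an intersection},\\
\bar x+u^cv&\text{for a dilation},\\
\bar x+d^cv&\text{for an erosion},\\
\gamma^{-1}\bar x&\text{for a matrix instruction}.
\end{cases}
\]
Let $\mc C_0$ be the union of the translated initial contents. Every successor is within a distance of $o_a$ or $o_b$ that does not depend on the spacing. With large spacing it cannot land in any other region. By induction, \eqref{eq-recursion} performs exactly the simultaneous update of the gates.
\end{proof}

\begin{lem}\label{lem-readout}
Suppose that a set program computes, from a counter value $m\ge1$, a set $\mc Z_m\subseteq[0,1]$ in time $\poly(m)$. Let $L$ be a language, and let $z$ be a polynomial-time map from words to rationals in $[0,1]$ such that $s\in L$ if and only if $z(s)\in\mc Z_{|s|}$. Then $L$ reduces to the membership problem of a fixed system as in Proposition~\ref{prop-realize}. No further erosions or matrix instructions are needed.
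\end{lem}
\begin{proof}
Run the program for $m=1,2,\dots$, and after each run adjoin $4^{-m}(2+\mc Z_m)$ to an output register. The intervals $4^{-m}[2,3]$ are disjoint. From time $\poly(|s|)$ onward, the output contains $4^{-|s|}(2+z(s))$ exactly when $s\in L$. Apply Proposition~\ref{prop-realize}.
\end{proof}

\subsection{Sets of binary fractions}

\begin{lem}\label{lem-dyadic}
For each $L\in\PSPACE$, a set program without erosions or matrix instructions computes from $\ell$, in time $\poly(\ell)$, the set
\[
\mc Y_\ell(L)=\Big\{\sum_{j=1}^{\ell}y_j2^{-j}\;\Big|\;y\in L\cap\{0,1\}^\ell\Big\}.
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem-tableau} to an alternating polynomial-time machine for $L$. The formula has $\ell'=\poly(\ell)$ variables, numbered so that the free ones come first. It is generated in space $O(\log\ell)$. Such a work tape fits in counters of polynomial magnitude, so the program can read any part of the formula in polynomial time.

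Represent an assignment by $\sum_{j\le\ell'}y_j2^{-j}$. The assignments with $y_i=0$ form the set $\mc O_i=\sum_{j\ne i}\{0,2^{-j}\}$, and those with $y_i=1$ form $\mc O_i+2^{-i}$. These sets are computed in polynomial time by Lemma~\ref{lem-operations}. Unions and intersections then give the set $\mc S$ of assignments that satisfy $\psi$. Eliminate the quantified variables from the innermost outward. To eliminate $y_i$, replace $\mc S$ by the union (for $\exists$) or the intersection (for $\forall$) of
\[
\mc S\cap\mc O_i\qquad\text{and}\qquad\big(\mc S\cap(\mc O_i+2^{-i})\big)-2^{-i}.
\]
Eliminated digits are left equal to zero, so the final set is $\mc Y_\ell(L)$.
\end{proof}

Together with Lemma~\ref{lem-readout}, this shows that the complexity bound in Theorem~\ref{thm-upper} is attained.

\begin{cor}
Some planar system \eqref{eq-system} with all mode matrices equal to $\mathbf I$ has a $\PSPACE$-complete membership problem.
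\end{cor}

\section{Arithmetic with noncommuting modes}\label{sec-arith}

This section shows how matrix instructions produce fractions with prescribed denominators, and how exponentially many of them can be added in polynomial time.

Throughout, $\mc A$ is symmetric and generates a group $\Gamma$ that is not virtually abelian. A rational change of coordinates conjugates the mode matrices and preserves the form of \eqref{eq-system}. By Lemma~\ref{lem-growth}, it may therefore be assumed that the line $\R e_1$ has an infinite orbit. Fix $\tau_0=\mathbf I$ and $\tau_1,\tau_2\in\Gamma$ such that the three lines $\R\tau_je_1$ are distinct. Fix also an integer $\Delta\ge2$ such that $\Delta\gamma$ is an integer matrix for all $\gamma\in\mc A$.

\subsection{Denominators from slopes}

Let
\[
\Sigma_n=\{v_1/v_2\mid(v_1,v_2)=\gamma e_1,\ \gamma\in\mc A^n,\ v_2\ne0\}.
\]

\begin{lem}\label{lem-modulus}
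There is an integer $c_1$ such that, for all $m\ge1$, each positive integer $Q\le2^m$ coprime to $\Delta$ divides the denominator of an element of $\Sigma_{c_1m}$.
\end{lem}
\begin{proof}
Since $\Gamma\subseteq\mathrm{GL}_2(\Z[1/\Delta])$, reduction modulo $Q$ is a homomorphism on $\Gamma$. It takes at most $Q^4\le2^{4m}$ values. Let $n=\lfloor4m/\kappa\rfloor+1$. By Lemma~\ref{lem-growth}, two nonproportional matrices $\gamma,\gamma'\in\mc A^n$ have the same reduction. The matrix $\eta=\gamma^{-1}\gamma'$ is then congruent to $\mathbf I$ and is not scalar.

A matrix that is not scalar fixes at most two lines, so $\eta$ moves some $\R\tau_je_1$. The matrix $\eta'=\tau_j^{-1}\eta\tau_j$ lies in $\mc A^{2n+O(1)}$, is congruent to $\mathbf I$, and moves $\R e_1$. Hence $\eta'e_1=(v_1,v_2)$ satisfies $v_2\ne0$, $v_1\equiv1$ and $v_2\equiv0$ modulo $Q$. It follows that $Q$ divides the denominator of $v_1/v_2$.
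\end{proof}

\begin{lem}\label{lem-fractions}
There are an integer $c$ and a set program without erosions that computes from $m\ge1$, in time $O(m)$, a finite set $\mc F_m\subset\Q/\Z$ such that
\begin{enumerate}
\item[(i)] every element of $\mc F_m$ has denominator at most $2^{cm}$;
\item[(ii)] $\mc F_m$ contains every fraction whose denominator is at most $2^m$ and coprime to $\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose an integer $c_2$ with $2^{c_2}\ge\Delta\max_{\gamma\in\mc A}\|\gamma\|_\infty$, and put $n=c_1m$ and $N=2^{c_2n}$. For $\gamma\in\mc A^n$, the vector $\Delta^n\gamma e_1$ is integral and has norm at most $N$. So the numerators and denominators of the elements of $\Sigma_n$ are at most $N$ in magnitude.

Compute $\mc L_0=\mc I\times\{0\}$ and $\mc L_{j+1}=\mc K\cap\bigcup_{\gamma\in\mc A}\gamma\mc L_j$ for $j<n$. The set $\mc L_n$ lies in the union of the lines $\R\gamma e_1$ with $\gamma\in\mc A^n$. It contains each point of these lines of norm at most $1/N$, because undoing the $n$ factors of $\gamma$ keeps such a point in $\mc K$.

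Starting from $\{1\}$, apply $\mc S\mapsto\frac12\mc S\cup\frac12(\mc S+1)$ a total of $\log_2N$ times, and then halve $2\log_2N$ times. This gives $\mc S=\{a/N^3\mid a=1,\dots,N\}$. For $y\in\mc S$ and $\sigma\in\Sigma_n$, the point $(\sigma y,y)$ has norm at most $1/N$. Since $0\notin\mc S$, the horizontal line contributes nothing, and
\[
\mc L_n[\mc S]=\{a\sigma/N^3\mid a=1,\dots,N,\ \sigma\in\Sigma_n\}.
\]
Pass to $\T$ and double $3\log_2N$ times. The result $\mc F_m$ is the union of the cyclic subgroups of $\T$ generated by the elements of $\Sigma_n$. Property (i) holds with $c=c_1c_2$, and (ii) follows from Lemma~\ref{lem-modulus}.
\end{proof}

The fractions in $\mc F_m$ are far enough apart to be selected individually. Call a family of sets $\mc H_m\subset\Q/\Z$ \emph{admissible} if all denominators are coprime to $\Delta$ and at most $2^{\poly(m)}$, and if membership of such fractions is decidable in space $\poly(m)$.

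\begin{lem}\label{lem-select}
For each admissible family, a set program without erosions computes $\mc H_m$ from $m$ in time $\poly(m)$.
\end{lem}
\begin{proof}
Let the denominators be at most $2^b$, where $b=b(m)$ is a nonconstant polynomial with nonnegative integer coefficients. Then $\mc H_m\subseteq\mc F_b$. Distinct real representatives of elements of $\mc F_b$ differ by at least $2^{-2cb}$. Put $\ell=2cb+1$, so that an interval of length $2^{-\ell}$ contains at most one of them.

Let $L$ consist of the words $y$ of length $\ell=\ell(m)$, for some $m$, such that the interval $\sum_jy_j2^{-j}+[0,2^{-\ell}]$ contains a representative of an element of $\mc H_m$. The length determines $m$, and the candidate fractions can be enumerated in polynomial space. Thus $L\in\PSPACE$. Intersecting $\mc Y_\ell(L)+[0,2^{-\ell}]$ with the representatives of $\mc F_b$ gives exactly the representatives of $\mc H_m$ in $[0,1]$. Lemmas~\ref{lem-operations}, \ref{lem-dyadic} and~\ref{lem-fractions} complete the proof.
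\end{proof}

\subsection{Exponentially long sums}

Adding a set to itself $b$ times in succession forms sums of $2^b$ terms, but gives no control over which terms occur. The next result imposes that control with additional prime denominators.

\begin{prop}\label{prop-sums}
Let $b=b(m)\ge1$ be a polynomial with nonnegative integer coefficients, and let $N=2^b$. For $0\le t<N$, let $\mc W_{m,t}\subset\Q/\Z$ be a set of fractions whose denominators are coprime to $\Delta$ and at most $N$. Suppose that membership in $\mc W_{m,t}$ is decidable in space $\poly(m)$ from $m$ and $t$. Then a set program without erosions computes $\sum_{t<N}\mc W_{m,t}$ from $m$ in time $\poly(m)$.
\end{prop}
\begin{proof}
Let $\pi_0,\dots,\pi_{N-1}$ be the first $N$ primes greater than $\max(N,\Delta)$, with indices read modulo $N$. By Chebyshev's estimates they have $O(b)$ bits, so they can be found in polynomial space. The families
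\[
\mc H=\bigcup_t\Big(\mc W_{m,t}+\frac1{\pi_t}-\frac1{\pi_{t+1}}\Big),\qquad \mc H'=\bigcup_t\mc W_{m,t}
\]
are therefore admissible. Compute them by Lemma~\ref{lem-select}. Apply $\mc S\mapsto\mc S+\mc S$ to each of them $b$ times, and intersect the two resulting $N$-fold sums.

Every element of $\sum_t\mc W_{m,t}$ lies in this intersection, because the added fractions telescope. Conversely, take a sum of $N$ elements of $\mc H$ in which the index $t$ is used $n_t$ times. It equals
\[
w+\sum_t\frac{n_t-n_{t-1}}{\pi_t},
\]
where $w$ is the sum of the chosen elements of the sets $\mc W_{m,t}$. No $\pi_t$ divides the denominator of $w$, or that of a sum of elements of $\mc H'$. If the displayed number lies in the intersection, then $\pi_t$ divides $n_t-n_{t-1}$ for every $t$. Since $|n_t-n_{t-1}|\le N<\pi_t$, all $n_t$ are equal. They add up to $N$, so each equals $1$, and the number belongs to $\sum_t\mc W_{m,t}$.
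\end{proof}

Shorter sums are handled by padding with $\{0\}$. The sets may also depend on a second counter $i\le\poly(m)$, since the pair can be coded by the single value $(m+i)^2+i$.

\section{Lower bounds}\label{sec-lower}

The second half of the dichotomy is now proven. Its consequences for approximation and for other state dimensions follow.

\begin{thm}\label{thm-lower}
Let $\mc A\subset\mathrm{GL}_2(\Q)$ be a finite set that contains $\mathbf I$, is closed under inversion, and generates a group that is not virtually abelian. Then there is a planar system \eqref{eq-system} with mode matrices in $\mc A$, disjoint regions and $\mc U=\mc D=[-1,1]\times\{0,1\}$ such that
\begin{enumerate}
\item[(i)] $\mc C_k$ has $2^{2^{\Omega(k)}}$ connected components, and $n_b^*(\mc C_k)=2^{\Theta(k)}$;
\item[(ii)] the membership problem is $\AEXP$-complete.
\end{enumerate}
There is also such a system with $\mc D=\{0,1\}$ for which (i) holds and the membership problem is $\NEXP$-complete.
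\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{thm-upper} and Proposition~\ref{prop-class}. For the lower bounds, two programs are constructed. Their realizations by Proposition~\ref{prop-realize} are placed far apart in the plane to form one system.

\emph{Number of components.} For $m=1,2,4,8,\dots$, the first program computes $\mc F_m$, applies $\mc S\mapsto\mc S+\mc S$ to it $m$ times, and adjoins the result to an output register. A round takes time $O(m)$. At horizon $k$, the last completed round therefore has $m=\Omega(k)$.

Let $M$ be the product of the primes $p$ with $\Delta<p\le2^m$. The set $\mc F_m$ contains $0$ and each group $\frac1p\Z/\Z$ for these primes, of which there are fewer than $2^m$. Its $2^m$-fold sum is thus a finite set that contains $\frac1M\Z/\Z$. In the region of the output register, $\mc C_k$ consists of finitely many, and at least $M$, disjoint parallel segments. Chebyshev's estimate gives $\log M=\Omega(2^m)$. Lemma~\ref{lem-count} proves (i). This program has no erosion.

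\emph{Encoding of assignments.} Let $L$ be an $\AEXP$-complete language. For inputs of length $m$, Lemma~\ref{lem-tableau} gives a formula \eqref{eq-qbf} with $r=\poly(m)$ blocks and $2^{\poly(m)}$ variables and clauses. It can be generated in space $\poly(m)$. Number the variables $1,\dots,J$, beginning with the $m$ free ones.

Let $p_1<p_2<\cdots$ be the primes greater than $\max(\Delta,\omega)$. Assign $p_j$ to variable $j$, and $q_t=p_{J+t}$ to clause $t$. These primes have $\poly(m)$ bits and can be found in polynomial space. Put
\[
M_i=\prod_{j\in Y_i}p_j,\qquad \delta=\frac1{M_0M_1\cdots M_r},\qquad \mc G_i=\tfrac1{M_i}\Z/\Z,\qquad \mc G=\delta\Z/\Z.
\]
By the Chinese remainder theorem, each $z\in\mc G$ has a unique expression $z=\sum_ja_j/p_j$ with $0\le a_j<p_j$. It encodes the assignment in which variable $j$ is true exactly when $a_j\ne0$. The coset $z+\mc G_i$ encodes all assignments that agree with this one outside the block $Y_i$.

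The groups $\mc G$ and $\mc G_i$ are sums of the sets $\frac1{p_j}\Z/\Z$, so Proposition~\ref{prop-sums} computes them. It also computes the single point $1/M_i$, since
\[
\frac1{M_i}\equiv\sum_{j\in Y_i}\frac{b_j}{p_j}\pmod 1,\qquad b_j=(M_i/p_j)^{-1}\bmod p_j.
\]
The residue $b_j$ is found in polynomial space by multiplying the other primes of the block modulo $p_j$ and inverting. The point $\delta$ is computed in the same way. Intersecting with $[0,1/2]$ isolates the real numbers $\delta$ and $1/M_i$. Sums and intersections with fixed intervals then give the intervals $[0,\delta]$ and $[\delta,1/M_i]$.

\emph{The clauses.} Let $\mathrm{Sat}(j,a)$ be the set of clauses satisfied by giving variable $j$ the truth value encoded by the residue $a$. It has at most $\omega$ elements. Define
\[
\mc W_j=\Big\{\frac a{p_j}+\sum_{t\in\mathrm{Sat}(j,a)}\frac1{q_t}\;\Big|\;0\le a<p_j\Big\},\qquad
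\mc W'_t=\Big\{-\frac1{q_t},\dots,-\frac{\omega}{q_t}\Big\}.
\]
All denominators have $\poly(m)$ bits, so Proposition~\ref{prop-sums} computes
\[
\mc S_r=\mc G\cap\Big(\sum_j\mc W_j+\sum_t\mc W'_t\Big).
\]
An element of the sum has the form $\sum_ja_j/p_j+\sum_t(n_t-w_t)/q_t$. Here $n_t\in\{0,\dots,\omega\}$ counts the variables that satisfy clause $t$, and $w_t\in\{1,\dots,\omega\}$ is arbitrary. Since $q_t>\omega$, this element lies in $\mc G$ exactly when $n_t=w_t$ for all $t$. Such $w_t$ exist exactly when every clause is satisfied. Hence $\mc S_r$ is the set of $z\in\mc G$ whose assignment satisfies $\psi$.

\emph{The quantifiers.} For $i=r,\dots,1$, define
\[
\mc S_{i-1}=\begin{cases}\mc S_i+\mc G_i&\text{if }\mathsf Q_i=\exists,\\ \{z\in\mc G\mid z+\mc G_i\subseteq\mc S_i\}&\text{if }\mathsf Q_i=\forall.\end{cases}
\]
By the description of the cosets, this step quantifies the block $Y_i$. The existential case is a single sum.

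For the universal case, apply \eqref{eq-dual} with $\mc S=\mc S_i+[0,\delta]$ and $\mc S'=\mc G_i+[\delta,1/M_i]$, and intersect with $\mc G$. The complement of $\mc S'$ in $\T$ is $\mc G_i+(0,\delta)$. A point $z\in\mc G$ is therefore retained exactly when
\[
z+\mc G_i+(0,\delta)\subseteq\mc S_i+[0,\delta].
\]
For $z'\in\mc G$, the open arc $z'+(0,\delta)$ lies in $\mc S_i+[0,\delta]$ if $z'\in\mc S_i$, and is disjoint from it otherwise. The condition is thus $z+\mc G_i\subseteq\mc S_i$, as required.

The set $\mc S_0$ has now been computed in time $\poly(m)$. A word $s\in\{0,1\}^m$ belongs to $L$ if and only if the fractional part of $\sum_{j\le m}s_j/p_j$ represents an element of $\mc S_0$. This number involves only $p_1,\dots,p_m$ and is computable in polynomial time. Lemma~\ref{lem-readout} proves (ii).

Erosions were used only for universal blocks. If $L$ is instead $\NEXP$-complete, all blocks are existential, and $\mc D=\{0,1\}$ suffices. This proves the last statement.
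\end{proof}

\subsection{Approximation}

Order reduction with inner and outer approximations is proposed in \cite{bird} as a way to limit complexity. For robust precursor sets, even a coarse guarantee on the error cannot be obtained efficiently.

\begin{cor}\label{cor-approx}
Let $\mc A$ be as in Theorem~\ref{thm-lower}. There are fixed planar dynamics \eqref{eq-system} with mode matrices in $\mc A$ for which no polynomial-time algorithm, given a rational target $\mc C_0$ and $k$ in unary, always returns a rational hybrid zonotope within Hausdorff distance $1$ of $\mc C_k$. This holds even under the promise that $\mc C_k\ne\emptyset$.
\end{cor}
\begin{proof}
Take the system constructed for a $\NEXP$-complete language $L$, and add two gates. The first copies itself at each step. The second intersects the first with the output register of Lemma~\ref{lem-readout}. Place all regions at distance greater than $2$ from each other.

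Given a word $s$, put its query point from Lemma~\ref{lem-readout} in the first gate by adding one point to the target. For a suitable $k=\poly(|s|)$, the nonempty set $\mc C_k$ meets the region of the second gate exactly when $s\in L$. The returned hybrid zonotope then has a point within distance $1$ of that region exactly when $s\in L$. This is a mixed-integer feasibility problem of polynomial size. It would follow that $\NEXP\subseteq\mathsf{NP}$, contrary to the nondeterministic time hierarchy theorem \cite{arora}.
\end{proof}

\begin{rem}
The lower bounds use exact rational data, sets with empty interior, and a disturbance with a binary component. Corollary~\ref{cor-approx} concerns distance to the exact precursor set. It does not exclude methods that tighten constraints or enlarge the disturbance at every step, since the perturbed sets need not be close to $\mc C_k$.
\end{rem}

\subsection{Other state dimensions}

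The algebraic distinction is specific to the plane.

\begin{cor}
For every fixed system \eqref{eq-system} with $x\in\R$, $n_b^*(\mc C_k)=O(k)$ and membership is in $\PSPACE$. For $x\in\R^3$, there is a system \eqref{eq-system} with all mode matrices equal to $\mathbf I$ for which $n_b^*(\mc C_k)=2^{\Omega(k)}$ and membership is $\AEXP$-complete.
\end{cor}
\begin{proof}
Embed a scalar system in the first axis of the plane, with diagonal mode matrices. Only coordinate directions occur, so $\nu=1$ in \eqref{eq-nb}, and Theorem~\ref{thm-upper} applies.

In three dimensions, realize gates as in Proposition~\ref{prop-realize} with cubes as regions, and keep the planar registers in $\mc K\times\{0\}$. Dilate a register along $e_3$, intersect with the plane $x_3=x_2$, dilate along $(\pm1,0,-1)$, and intersect with $\mc K\times\{0\}$. These four operations apply the shear $(x_1,x_2)\mapsto(x_1\pm x_2,x_2)$ without a matrix instruction. The transposed shears are obtained in the same way. The shears generate $\mathrm{SL}_2(\Z)$, which is not virtually abelian. Both programs of Theorem~\ref{thm-lower} can therefore be run.
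\end{proof}

\section{Examples}\label{sec-examples}

Two families of mode matrices illustrate the criterion. In a virtually abelian group, any two elements have positive powers that commute. This gives a simple way to recognize the hard case.

\subsection{Two spiral modes}

The planar example in \cite{bird} has the mode matrices
\[
A_1=\frac14\begin{bmatrix}3&1\\-1&3\end{bmatrix},\qquad A_2=\frac14\begin{bmatrix}3&-1\\1&3\end{bmatrix}.
\]
Since $A_1A_2=A_2A_1=\frac58\mathbf I$, only $g=O(k)$ directions arise. By \eqref{eq-nb}, every system \eqref{eq-system} with these mode matrices has $n_b^*(\mc C_k)=O(k^4)$, whatever its regions, inputs, disturbances and target.

Now conjugate $A_2$ by $\mathrm{diag}(1+\epsilon,1)$ for a rational $\epsilon>0$. The eigenvalues of each matrix have ratio $(4+3\mathrm i)/5$, which is not a root of unity. Thus all positive powers have distinct eigenvalues. The two matrices now have different eigenvectors, so no two positive powers commute. Theorem~\ref{thm-lower} gives a system built from this pair, its inverses and the identity that needs exponentially many binary factors.

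\subsection{Triangular modes}

The matrices
\[
G_1=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}
\]
act on the vector $(1,q)$ by $q\mapsto2q$ and $q\mapsto q+1$. Every positive integer $q\le2^m$ is reached from $0$ in $O(m)$ steps. Here Lemma~\ref{lem-modulus} is explicit, since $1/q\in\Sigma_{O(m)}$. No positive powers of $G_1$ and $G_2$ commute, so Theorem~\ref{thm-lower} applies. Simultaneous triangularization, which makes stability of switched linear systems tractable \cite{liberzon}, does not suffice for robust reachability.

\section{Conclusions}\label{sec-conclusions}

For rational planar PWA systems whose mode is selected by the state, the worst-case cost of exact robust precursor sets is governed by the group of the mode matrices. A virtually abelian group gives polynomially many binary factors and a problem in $\PSPACE$. Every other group admits a fixed system that needs exponentially many binary factors and is as hard as the first-order theory of real addition. This also determines the complexity of finite-horizon robust reachability for MLD systems. It remains open here whether the hard case persists in the plane when the input and disturbance gains are the same in every mode.

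\end{document}
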